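# Two-Sided Estimates for $m$-Term Approximation of $\ell_p$ Balls by Dictionaries of a Given Size

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In $m$-term approximation, a vector is replaced by a linear combination of $m$ elements chosen from a set fixed in advance. This paper asks how small the error can be when only the size of that set is prescribed.

We call a finite set $\mathcal D\subset\mathbb R^n$ a *dictionary*, and write $\Sigma_m(\mathcal D)$ for the set of linear combinations of at most $m$ of its elements. For a compact set $F\subset\mathbb R^n$, put

$$\sigma_m(F,\mathcal D)_q:=\sup_{x\in F}\ \inf_{g\in\Sigma_m(\mathcal D)}\|x-g\|_q,\qquad \epsilon_{N,m}(F)_q:=\inf_{|\mathcal D|\le N}\sigma_m(F,\mathcal D)_q .$$

The second quantity is the generalized metric entropy of DeVore and Temlyakov [DT]. Their dictionaries have exactly $N$ elements and span $\mathbb R^n$. For $N\ge n$ this does not change the infimum, since we may add vectors and perturb them slightly.

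Let $B_p^n$ be the unit ball of $\ell_p^n$, and abbreviate $\epsilon_{N,m}(p,q):=\epsilon_{N,m}(B_p^n)_q$. Unless stated otherwise, $1\le p,q\le\infty$ and $1\le m<n\le N$. Logarithms are natural, $p'$ is the exponent conjugate to $p$, and

$$d:=n-m,\qquad k:=m\log(eN/m).$$

Thus $\binom Nm\le e^k$ and $e^{-k/d}=(m/eN)^{m/(n-m)}$.

The main lower estimate of [DT] (Theorem 2.1 and Corollary 2.2 there) gives

$$\epsilon_{N,m}(p,q)\ge c\,n^{1/q-1/p}N^{-m/(n-m)},\qquad m\le n/2. \tag{1.1}$$

The accompanying upper estimate is $Cn^{1/q-1/p}N^{-m/n}$, for dictionaries of size exponential in $n$. The gap between the two was left open there. We remove it for all $p$, $q$ and $N\ge n$. Theorem 4.1 states that if $m\le\theta n$ with $\theta<1$, then

$$\epsilon_{N,m}(p,q)\asymp\begin{cases} n^{1/q-1/p}\left(\dfrac m{eN}\right)^{m/(n-m)}, & p\ge q\ \text{ or }\ k\ge n,\\[3mm] \left(\dfrac{\log(en/k)}{k}\right)^{1/p-1/q}, & p<q\ \text{ and }\ k\le n,\end{cases} \tag{1.2}$$

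with constants depending only on $\theta$.

We then let $m/n$ approach $1$, where the dependence on $p$ and $q$ changes. Define

$$\gamma:=\max\{1/q,\ \min(1/2,\,1/p')\}.$$

Theorem 6.1 states that if $N\ge n^3$ and $n/2\le m\le n-\log(n\log N)$, then

$$\epsilon_{N,m}(p,q)\asymp n^{1/q-1/p}\left(\frac{n-m}{n}\right)^{\gamma}\left(\frac m{eN}\right)^{m/(n-m)}, \tag{1.3}$$

with constants depending only on $p$ and $q$, unless $q=p'>2$. In that exceptional case the upper estimate still holds, but our lower estimate is smaller by the factor $\log^{1/p}(en/d)$. Since $m/(n-m)$ is unbounded, even the number $e$ in (1.3) cannot be changed.

We compare these estimates with earlier work, which concerns $p=q=2$. Lower estimates in terms of $\binom Nm$ were found by Fletcher, Rangan, Goyal and Ramchandran [FRGR] and by Akçakaya and Tarokh [AT]. Jeong and Kim [JK] showed that they are attained asymptotically when $m$ is bounded, $n\to\infty$, and $N$ is exponential in $n$.

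The closest result is that of Mulayoff and Michaeli [MM], who use block diagonal dictionaries. Their bounds give the Euclidean case of (1.2) when $m$ divides $n$ and $m\le n/3$. When $m$ does not divide $n$, their upper estimate has the exponent $1/(\lceil n/m\rceil-1)$ in place of $m/(n-m)$.

The second line of (1.2) is the order of the $k$th entropy number of $B_p^n$ in $\ell_q^n$, found by Schütt [S], and we obtain it by adapting standard entropy arguments. The main work lies in the upper estimates in the first line of (1.2) and in (1.3).

Section 2 contains the lower estimates. Section 3 reduces $m$-term approximation to one-term approximation from a sum of $m$ sets, and Section 4 proves (1.2). That construction uses only about $(N/m)^m$ of the available subspaces, which is too few for (1.3). Section 5 gives a random construction that uses enough of them, and Section 6 applies it. Our approximants may have very large coefficients, and we make no claim about numerical stability.

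## 2. LOWER ESTIMATES FOR ARBITRARY DICTIONARIES

We follow the volume method of [KT] and [DT], with measures adapted to $p$ and $q$. The letters $c$ and $C$ denote positive constants, which are absolute unless we say otherwise.

If $|\mathcal D|\le N$, then $\Sigma_m(\mathcal D)$ lies in a union of at most $e^k$ subspaces of dimension $m$. Hence, for every random vector $\xi$ and every $\rho\ge\sigma_m(F,\mathcal D)_q$,

$$\mathbb P(\xi\in F)\le e^k\sup_{\dim E=d}\mathbb P\big(P_E\xi\in\rho P_EB_q^n\big), \tag{2.1}$$

where $P_E$ is the orthogonal projector onto $E$.

We use three known facts. First, a section of $[-1/2,1/2]^n$ by an affine subspace of codimension $d$ has volume at most $2^{d/2}$ (Ball [Ba]). Second, for $\dim E=d$ and $2\le r\le\infty$ (Meyer and Pajor [MP], and Vaaler [V] for $r=\infty$),

$$\operatorname{Vol}_d(B_r^n\cap E)\ge\operatorname{Vol}_d(B_r^d)\ge(2d^{-1/r})^d. \tag{2.2}$$

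Third, $P_EB_q^n$ and $B_{q'}^n\cap E$ are polar to each other in $E$, so Santaló's inequality (see [P]) gives

$$\operatorname{Vol}_d(P_EB_q^n)\operatorname{Vol}_d(B_{q'}^n\cap E)\le\operatorname{Vol}_d(B_2^d)^2\le(2\pi e/d)^d. \tag{2.3}$$

THEOREM 2.1. *We have*

$$\epsilon_{N,m}(p,q)\ge c\,n^{1/q-1/p}(d/n)^{\max(1/q,1/2)}e^{-k/d}.$$

*Proof.* Let $\xi$ be uniform on $F=[-1/2,1/2]^n\subset n^{1/p}B_p^n$, and let $\rho=n^{1/p}\sigma_m(B_p^n,\mathcal D)_q$. By Ball's theorem the density of $P_E\xi$ is at most $2^{d/2}$. So (2.1) gives

$$1\le e^k2^{d/2}\rho^d\sup_E\operatorname{Vol}_d(P_EB_q^n).$$

If $q\le2$, then $\operatorname{Vol}_d(P_EB_q^n)^{1/d}\le\pi e\,d^{-1/q}$ by (2.2) and (2.3). If $q\ge2$, the inclusion $B_q^n\subset n^{1/2-1/q}B_2^n$ bounds the same quantity by $Cn^{1/2-1/q}d^{-1/2}$. Solving for $\rho$ proves the theorem. ■

For $p<2<q$, a measure with heavier tails gives more.

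THEOREM 2.2. *Let $p<2<q$. If $q\ne p'$, then*

$$\epsilon_{N,m}(p,q)\ge c(p,q)\,n^{1/q-1/p}(d/n)^{\gamma}e^{-k/d}.$$

*If $q=p'$, this holds with the additional factor $\log^{-1/p}(en/d)$ on the right.*

*Proof.* Put $r=q'\in[1,2)$. Let the coordinates of $\xi$ be independent stable variables with characteristic function $e^{-|t|^r}$. Then $P_E\xi$ has characteristic function $\exp(-\|t\|_r^r)$, $t\in E$. By Fourier inversion its density is at most

$$(2\pi)^{-d}\int_Ee^{-\|t\|_r^r}dt=(2\pi)^{-d}\,\Gamma(1+d/r)\operatorname{Vol}_d(B_r^n\cap E).$$

Since $\Gamma(1+d/r)\le(d!)^{1/r}\le d^{d/r}$, inequality (2.3) yields

$$\mathbb P(P_E\xi\in\rho P_EB_q^n)\le(e\rho\,d^{-1/q})^d. \tag{2.4}$$

The standard tail estimate by the characteristic function gives

$$\mathbb P(|\xi_i|>t)\le\frac t2\int_{-2/t}^{2/t}|u|^rdu\le3t^{-r}.$$

Set $R=(6n/d)^{1/r}$ and $\mu=1+3p\int_1^Rt^{p-r-1}dt$. The event $\|\xi\|_\infty\le R$ has probability at least $(1-d/2n)^n\ge e^{-d}$. Conditionally on it, each $|\xi_i|^p$ has mean at most $2\mu$. By Markov's inequality, $\xi$ lies in $F=(4n\mu)^{1/p}B_p^n$ with probability at least $e^{-d}/2$. Now (2.1) and (2.4) give

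$$\epsilon_{N,m}(p,q)\ge c\,d^{1/q}(n\mu)^{-1/p}e^{-k/d}.$$

Up to a factor depending on $p$ and $q$, the number $\mu$ is bounded by $1$ if $p<r$, by $\log(en/d)$ if $p=r$, and by $(n/d)^{p/r-1}$ if $p>r$. In the first two cases $\gamma=1/q$, and in the third $\gamma=1/p'$. Substitution completes the proof. ■

THEOREM 2.3. *If $p\le q$, $k\le n$, and $m\le\theta n$ with $\theta<1$, then*

$$\epsilon_{N,m}(p,q)\ge c(\theta)\big(k^{-1}\log(en/k)\big)^{1/p-1/q}.$$

*Proof.* Let $c_0$ be a small absolute constant. For $k\ge c_0n$ the claim follows from Theorem 2.1, so assume $k<c_0n$. Put $u=\log(en/k)$. Since $k\ge\log(eN)\ge u$, the integer $S=\lceil14k/u\rceil$ is at most $15k/u$. If $c_0$ is small enough, then $\log(n/4S)\ge u/2$.

There are at least $(n/4S)^{S/2}>e^{3k}$ subsets of $\{1,\dots,n\}$ of size $S$ whose pairwise intersections have fewer than $S/2$ elements (see [FPRU]). Their indicator vectors, multiplied by $S^{-1/p}$, belong to $B_p^n$. In $\ell_q$ they have norm $R=S^{1/q-1/p}$ and mutual distances at least $R$.

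Suppose that $\sigma_m(B_p^n,\mathcal D)_q<R/4$. The approximants of these vectors then have norms at most $5R/4$ and mutual distances at least $R/2$. Comparing volumes, an $m$-dimensional subspace contains at most $6^m$ of them. So there are at most $6^me^k\le e^{3k}$ in all, a contradiction. Hence $\epsilon_{N,m}(p,q)\ge R/4$. ■

## 3. UPPER ESTIMATES USING SUMS OF SETS

Given at most $N$ pairs $(a_i,v_i)$ of vectors in $\mathbb R^n$, we call a subspace *admissible* if it has the form

$$\operatorname{span}\{a_i:i\in T\}+\mathbb R\sum_{i\in T}c_iv_i,\qquad\text{where }|T|\le m\ \text{ and }\ \sum_{i\in T}c_ia_i=0.$$

The next lemma passes from secants to tangents, a device familiar from the border rank of tensors (see [DL]).

LEMMA 3.1. *If each point of a compact set $F$ is within $\ell_q$-distance $\rho$ of an admissible subspace, then $\epsilon_{N,m}(F)_q\le\rho$.*

*Proof.* Let $\mathcal D_\tau=\{a_i+\tau v_i\}$ for $\tau>0$. If $\sum_Tc_ia_i=0$, then

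$$\sum_{i\in T}\Big(\alpha_i+\frac{tc_i}\tau\Big)(a_i+\tau v_i)=\sum_{i\in T}\alpha_ia_i+t\sum_{i\in T}c_iv_i+\tau\sum_{i\in T}\alpha_iv_i .$$

So every point of an admissible subspace is a limit, as $\tau\to0$, of points of $\Sigma_m(\mathcal D_\tau)$. Applying this to the approximants of a finite $\eta$-net of $F$, we get $\sigma_m(F,\mathcal D_\tau)_q\le\rho+2\eta$ for small $\tau$. ■

From now on $D:=d+1$, the coordinates of $\mathbb R^D$ are numbered $0,\dots,d$, and integer parts of vectors are taken coordinatewise. We shall use the elementary count

$$|\{z\in\mathbb Z^l:\|z\|_1\le s\}|\le2^{\min(l,s)}\binom{l+s}s. \tag{3.1}$$

THEOREM 3.1. *For $1\le m<n$ and every $N\ge1$,*

$$\epsilon_{N,m}(\infty,\infty)\le4\,(4n/N)^{m/d}. \tag{3.2}$$

*If $N\ge2^{5d+6}n$, then also*

$$\epsilon_{N,m}(1,\infty)\le2^{11}d^{-1}(4n/N)^{m/d}. \tag{3.3}$$

*Proof.* We may assume $N\ge2n$. Put $b=\lfloor\log_2(N/2n)\rfloor$. Let a finite set $W\subset\mathbb R^D$ and an integer $b_0\ge0$ satisfy $|W|2^{b_0}\le2^b$, and put $\nu=\lfloor(b_0+(m-1)b)/d\rfloor$.

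List the $\nu d$ vectors $2^{-l}e_j$, $1\le j\le d$, $1\le l\le\nu$, in order of increasing $j$. Cut the list into consecutive, possibly empty, segments $I_0,\dots,I_{m-1}$, with $|I_0|\le b_0$ and $|I_i|\le b$. Let $\Gamma_i$ be the set of subset sums of $I_i$. Let $\pi_j$ interchange the coordinates $0$ and $j$, and define

$$V_0=W+\bigcup_{j=0}^d\pi_j\Gamma_0,\qquad V_i=\bigcup_{j=0}^d\pi_j\Gamma_i\quad(1\le i<m).$$

We have $\pi_j\Gamma_i=\Gamma_i$ unless a multiple of $e_j$ occurs in $I_i$. Because the segments are consecutive, this happens for at most $m+d$ pairs $(i,j)$. Therefore $\sum_i|V_i|\le(2m+d)2^b\le N$.

Write $\mathbb R^n=\mathbb R^D\oplus\mathbb R^{m-1}$. Let $a_1,\dots,a_{m-1}$ be a basis of the second summand, and let $a_0=-\sum_{i\ge1}a_i$. For the pairs $(a_i,v)$, $v\in V_i$, every subspace

$$\mathbb Rz\oplus\mathbb R^{m-1},\qquad z\in Z:=V_0+\dots+V_{m-1},$$

is admissible. By Lemma 3.1, it suffices to approximate the component $y\in\mathbb R^D$ of a vector by a multiple of an element of $Z$. We may assume $y\ne0$.

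The sum $\sum_i\pi_j\Gamma_i$ is the grid of step $2^{-\nu}$ in $\{u\in[0,1)^D:u_j=0\}$. So the $\ell_\infty$ error is at most $|t|2^{-\nu}$ whenever

$$y=t(\xi+u),\qquad\xi\in W,\quad u\in[0,1]^D,\quad u_j=0\text{ for some }j. \tag{3.4}$$

In both cases below, we choose $j$ with $|y_j|=\|y\|_\infty$.

For (3.2), take $W=\{(-1/2,\dots,-1/2)\}$ and $b_0=b$. Then (3.4) holds with $t=-2y_j$. The error is at most $2\cdot2^{-\nu}\le4\cdot2^{-mb/d}$, and $2^b\ge N/4n$.

For (3.3), take $W=\{\xi\in\mathbb Z^D:\|\xi\|_1\le3D\}$ and $b_0=b-5D\ge0$. This is allowed, since $|W|\le2^{5D}$ by (3.1). Put $s=\|y\|_1/D\le|y_j|$ and $t=|y_j|/\lceil|y_j|/s\rceil$. Then $s/2\le t\le s\le1/D$, the number $y_j/t$ is an integer, and $\|y/t\|_1\le2D$. Thus (3.4) holds with $\xi=\lfloor y/t\rfloor$. Since $\nu\ge mb/d-11$, we obtain (3.3). ■

Theorems 2.1 and 3.1 show that the exponent of $N$ in (1.1) is correct for every $m$.

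COROLLARY 3.1. *For $1\le m<n\le N$, we have $\epsilon_{N,m}(p,q)\asymp N^{-m/(n-m)}$ with constants depending only on $n$.*

## 4. THE ORDER OF $\epsilon_{N,m}(p,q)$ FOR $m\le\theta n$

To treat smaller dictionaries, we split integer vectors into short pieces.

LEMMA 4.1. *Divide the coordinates into $h$ intervals of length at most $l$, and let $s\ge1$ be an integer. Let $\mathcal P$ be the set of integer vectors of $\ell_1$ norm at most $s$ that are supported in a single interval. Then $|\mathcal P|\le h2^s\binom{l+s}s$, and every integer vector $z$ is a sum of fewer than $\|z\|_1/s+h$ elements of $\mathcal P$.*

*Proof.* The count follows from (3.1). The restriction $z^i$ of $z$ to the $i$th interval is a sum of $\|z^i\|_1$ signed coordinate vectors. Grouping these $s$ at a time gives $\lceil\|z^i\|_1/s\rceil$ elements of $\mathcal P$. ■

LEMMA 4.2. *Let $p\le q$. Then $\epsilon_{N,m}(p,q)\le S^{1/q-1/p}$ in each of the following cases:*

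(i) $0<S\le m$ *and* $N\ge n$;

(ii) $m\le S\le n$, $N\ge m$, *and* $10S\log(en/S)\le m\log(N/m)$.

*Proof.* We may assume $p<\infty$. For $x\in B_p^n$, round the coordinates of $S^{1/p}x$ toward zero to obtain $z\in\mathbb Z^n$. Then $\|z\|_1\le\|z\|_p^p\le S$. The difference $x-S^{-1/p}z$ has $\ell_p$ norm at most $1$ and $\ell_\infty$ norm at most $S^{-1/p}$. Its $\ell_q$ norm is therefore at most $S^{1/q-1/p}$.

In case (i), $z$ has at most $m$ nonzero coordinates, and we use the canonical basis.

In case (ii), apply Lemma 4.1 with $h=\lceil m/2\rceil$, $l=\lceil n/h\rceil\le3n/m$, and $s=\lceil2S/m\rceil\le3S/m$. Then $z\in\Sigma_m(\mathcal P)$, and

$$|\mathcal P|\le m\big(2e(1+l/s)\big)^s\le m(5en/S)^{3S/m}\le N.\qquad■$$

THEOREM 4.1. *Let $0<\theta<1$, $1\le m\le\theta n$, and $N\ge n$. Then* (1.2) *holds for all $1\le p,q\le\infty$, with constants depending only on $\theta$.*

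*Proof.* The lower estimates are Theorems 2.1 and 2.3. In the rest of this proof, constants may depend on $\theta$. Put $\lambda=\log(N/m)\ge\log(1/\theta)$, so that $m\lambda\ge ck$.

Let $k'=\min(k,n)$ and $S=\alpha k'/\log(en/k')$, where $0<\alpha\le1$. Then

$$S\log(en/S)\le\alpha\big(2+\log(1/\alpha)\big)k'.$$

If $\alpha=\alpha(\theta)$ is small, one of the two cases of Lemma 4.2 applies. Hence

$$\epsilon_{N,m}(p,q)\le C\big(\log(en/k')/k'\big)^{1/p-1/q},\qquad p\le q. \tag{4.1}$$

This proves the second line of (1.2). If $p\ge q$ and $k\le n$, the zero approximant proves the first line, because $e^{-k/d}\ge c$.

Now let $k\ge n$. Since $\epsilon_{N,m}(p,q)\le n^{1-1/p+1/q}\epsilon_{N,m}(1,\infty)$ and $m/d\le C$, it suffices to show that

$$\epsilon_{N,m}(1,\infty)\le Cn^{-1}e^{-\lambda m/d}. \tag{4.2}$$

If $N\ge2^{5d+6}n$, this follows from (3.3) and the inequality $(n/m)^{m/d}\le e$. If $m\lambda\le50n$, it follows from (4.1).

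In the remaining case, $m\lambda>50n$ and $50<\lambda\le5n$. Put

$$N_1=\lfloor N/2\rfloor,\qquad m_1=\lceil20n/\lambda\rceil,\qquad m_2=m-m_1 .$$

Then $m_1\lambda\le25n$, so $m_1<m/2$. Also $\log(N_1/m_1)\ge\lambda/2$. Lemma 4.2(ii) with $S=n$ gives $\epsilon_{N_1,m_1}(1,\infty)\le1/n$. We approximate the residual by $m_2$ elements of a second dictionary of size $N_1$. By (3.2),

$$\epsilon_{N,m}(1,\infty)\le\frac4n\Big(\frac{12n}N\Big)^{m_2/(n-m_2)}\le\frac Cn\,e^{-\lambda m_2/(n-m_2)}.$$

Finally,

$$\lambda\Big(\frac md-\frac{m_2}{n-m_2}\Big)=\frac{\lambda m_1n}{d(d+m_1)}\le\frac{25}{(1-\theta)^2},$$

and (4.2) follows. ■

*Remark* 4.1. Theorem 2.1 of [DT] concerns sets $F\subset B_2^n$ with $\operatorname{Vol}_nF\ge\kappa^n\operatorname{Vol}_nB_2^n$, and $m\le n/2$. Counting $e^k$ subspaces instead of $N^m$ in inequality (2.9) of that paper gives $\epsilon_{N,m}(F)_1\ge c\kappa^2n^{1/2}e^{-k/d}$. Theorem 4.1 gives $\epsilon_{N,m}(F)_1\le Cn^{1/2}e^{-k/d}$. So the order is determined for all these sets, with constants depending only on $\kappa$.

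## 5. RANDOM DICTIONARIES FOR SMALL $n-m$

Throughout this section we assume

$$N\ge n^3,\qquad\log(n\log N)\le d\le2^{-32}n. \tag{5.1}$$

In particular, $n\ge2^{32}$ and $d\ge\log n\ge22$. Let $L$ be the power of two with $n/(128D)<L\le n/(64D)$, and put

$$r=8d,\quad m'=m-r,\quad b=\Big\lfloor\log_2\frac Nm\Big\rfloor,\quad M=\Big\lfloor\frac{Nm'}{mL}\Big\rfloor,\quad K=\Big\lceil\frac14\binom{(L-1)M}{m'}\Big\rceil.$$

Then $m'\ge n/2$ and $LM+r2^b\le N$. Our dictionary will have $LM$ random elements, from which we choose $m'$. It will also have $r$ groups of at most $2^b$ elements, and we choose one from each group.

We first check that there are enough choices. We have $(L-1)M-m'\ge(1-2/L)Nm'/m$ and $m'!\le e\sqrt n\,(m'/e)^{m'}$. Since $n/L\le128D$ and $\log n\le d$, it follows that

$$K2^{rb}\ge\frac{e^{-4n/L}}{4e\sqrt n}\Big(\frac{eN}m\Big)^{m'}\Big(\frac N{2m}\Big)^r\ge C^{-d}e^k. \tag{5.2}$$

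LEMMA 5.1. *Let $U=U_0\oplus U_1\oplus\dots\oplus U_L$, where $\dim U=m'+D$ and $\dim U_J=D$ for $J\ge1$. There are vectors $w\in U_0$ and $a_1,\dots,a_{LM}\in U$ with the following property. For each $J\ge1$ there is a family $\mathcal T_J$ of $K$ index sets of size $m'$ such that, for $T\in\mathcal T_J$, the vectors $a_i$, $i\in T$, form a basis of $\bigoplus_{I\ne J}U_I$, and*

$$w=\sum_{i\in T}c_i(T)a_i,\qquad n^{-6}\le|c_i(T)|\le n^6. \tag{5.3}$$

*Proof.* Fix a basis in each $U_I$, and divide the indices into $L$ classes of size $M$. For $i$ in class $I$, let $a_i$ be standard Gaussian in $U_0\oplus U_I$. Let $w$ be standard Gaussian in $U_0$. All these vectors are independent.

Fix $J$. Call an $m'$-element set that avoids class $J$ *balanced* if it has more than $D$ elements in every other class. For a uniformly chosen $m'$-element set avoiding class $J$, the number of elements in a given other class is hypergeometric with mean $\mu=m'/(L-1)\ge32D$. Chernoff's bound, which holds for sampling without replacement [H], shows that this number is at most $\mu/2$ with probability at most $e^{-\mu/8}\le n^{-4}$. So at least half of the sets are balanced.

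Fix a balanced $T$, and consider the $m'\times(m'+1)$ matrix with columns $a_i$, $i\in T$, and $w$. For $I\ne0,J$, its $D$ rows belonging to $U_I$ are Gaussian on the columns of class $I$ and zero elsewhere. The common kernel $\mathcal K$ of these rows almost surely has dimension $\dim U_0+1$. It is the direct sum of the coordinate axis of the column $w$ and, for each class $I\ne J$, a nonzero uniformly distributed subspace of the coordinates of that class.

The remaining $\dim U_0$ rows are standard Gaussian and independent of $\mathcal K$. So the kernel of the whole matrix is almost surely a line, uniformly distributed in $\mathcal K$. Let $\zeta$ be a unit vector on this line.

If $\omega$ is uniform on the unit sphere of a space of dimension at most $n$, and $x\ne0$ belongs to that space, then

$$\mathbb P\big(|\langle\omega,x\rangle|\le t\|x\|_2\big)\le t\sqrt n.$$

Applied to a random unit vector of the summand of $\mathcal K$ that corresponds to the $i$th column, this gives $\mathbb P(\|P_{\mathcal K}e_i\|_2\le n^{-3})\le n^{-5/2}$. Applied again to $\zeta_i=\langle\zeta,P_{\mathcal K}e_i\rangle$, conditionally on $\mathcal K$, it gives $\mathbb P(|\zeta_i|\le n^{-6})\le2n^{-5/2}$.

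Thus, except with probability $2n^{-3/2}$, all coordinates of $\zeta$ have absolute values in $[n^{-6},1]$. In that event the $a_i$, $i\in T$, are linearly independent and (5.3) holds. By Markov's inequality, the probability that more than half of the balanced sets fail for some $J$ is at most $4Ln^{-3/2}<1$. ■

LEMMA 5.2. *Let $\mathcal T$ be one of the families in Lemma* 5.1. *There are vectors $v_1,\dots,v_{LM}\in\mathbb R^D$ and sets $V_1,\dots,V_r\subset\mathbb R^D$, each of at most $2^b$ elements, such that the set*

$$Z=\Big\{\sum_{i\in T}c_i(T)v_i:T\in\mathcal T\Big\}+V_1+\dots+V_r$$

*satisfies*

$$\min_{z\in Z,\ t\in\mathbb R}\|y-tz\|_\infty\le Ce^{-k/d}\,\frac{\|y\|_1}D,\qquad y\in\mathbb R^D. \tag{5.4}$$

*Proof.* Write $\mathbb R^D=\mathbb Re_0\oplus\mathbb R^d$. Put $H=\lceil K^{1/d}\rceil$, so that $K\le H^d\le2^dK$, and let $G=(\mathbb Z/H\mathbb Z)^d$.

*Step* 1: *meeting many residue classes.* Choose the $v_i$ independently and uniformly in $[0,n^6H]^d\subset\mathbb R^d$, and put $z(T)=\sum_{i\in T}c_i(T)v_i$. For $T\ne T'$, choose $i\in T\setminus T'$ and condition on all the vectors except $v_i$. Then $z(T')$ is fixed. By (5.3), the coordinates of $z(T)$ are independent and uniform on intervals of length at least $H$. Hence

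$$\mathbb P\big(\lfloor z(T)\rfloor\equiv\lfloor z(T')\rfloor\bmod H\big)\le(2/H)^d.$$

We can therefore fix the $v_i$ so that the number of congruent ordered pairs, including those with $T=T'$, is at most $(1+2^d)K$. By the Cauchy–Schwarz inequality, the vectors $\lfloor z(T)\rfloor$ then represent at least $K/(1+2^d)\ge8^{-d}|G|$ elements of $G$.

*Step* 2: *meeting all residue classes.* We use a doubling argument known from covering codes (see [CF]). If $A\subset G$ misses a proportion $\delta$ of $G$, then $A+\{0,h\}$ misses a proportion $\delta^2$ on average over $h\in G$. After $6d$ suitable choices of $h$, the proportion missed is at most

$$(1-8^{-d})^{64^d}\le\exp(-8^d)<1/|G|.$$

Here we used $\log|G|\le d+n\log N\le2e^d<8^d$, which follows from (5.1). So there are $h_1,\dots,h_{6d}\in\{0,\dots,H-1\}^d$ such that

$$A:=\{\lfloor z(T)\rfloor:T\in\mathcal T\}+\{0,h_1\}+\dots+\{0,h_{6d}\}$$

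meets every residue class. By (5.3), $A\subset n^{14}HB_\infty^d$.

*Step* 3: *the sets $V_l$.* Put $\nu=8b-56$ and $\Lambda=2^\nu$. Since $2^b\ge n^2/2$ and $n\ge2^{32}$, we have $\Lambda\ge n^{14}$. By (5.2) and $K\le N^{m'}$,

$$ce^{k/d}\le H\Lambda\le2N^{m/d}. \tag{5.5}$$

Let $s=\lceil\frac14\log_2n\rceil\le d$. Let $\mathcal P\subset\mathbb Z^d$ be the set of Lemma 4.1 for this $s$ and for $\lceil d/s\rceil$ intervals of length at most $s$. Then $|\mathcal P|\le d8^s\le n^2/2$. Since $0\in\mathcal P$, every $\xi\in\mathbb Z^d$ with $\|\xi\|_1\le4d$ is a sum of $f=\lfloor6d/s\rfloor$ elements of $\mathcal P$.

Let $\mathcal R$ be the set of vectors $2^le_0$ with integer $l$, $0\le l\le\log_2(dH\Lambda)$. By (5.5) and (5.1),

$$|\mathcal R|\le n\log N\le\min(e^d,\,N/2m).$$

Define the *length* of a finite set $X$ to be $\lceil\log_2|X|\rceil$. Consider $\mathcal R$ together with $f$ copies of $H\Lambda\mathcal P$. These are at most $r$ sets, each of length at most $b$, and their total length is at most $2d+8sf\le50d$. Place them in different ones of $r$ groups, each group having room for total length $b$.

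The unused room is at least $rb-50d=6d+\nu d$. So we can also distribute among the groups the two-point sets

$$\{0,h_l\}\quad(1\le l\le6d),\qquad\{0,2^lHe_j\}\quad(0\le l<\nu,\ 1\le j\le d).$$

Let $V_l$ be the sum of the sets in the $l$th group, with $V_l=\{0\}$ for an empty group. Then $|V_l|\le2^b$.

*Step* 4: *approximation.* Let $x\in\mathbb R^d$ with $\|x\|_1\le dH\Lambda$. By Step 2, $\lfloor x\rfloor=a+Hu$ with $a\in A$ and $u\in\mathbb Z^d$, and then $\|u\|_1\le3d\Lambda$. Dividing $u$ by $\Lambda$ with remainder, we get

$$\lfloor x\rfloor=a+Hu'+H\Lambda\xi,\qquad u'\in\{0,\dots,\Lambda-1\}^d,\quad\xi\in\mathbb Z^d,\quad\|\xi\|_1\le4d.$$

On the right, replace the summand $\lfloor z(T)\rfloor$ of $a$ by $z(T)$. The resulting vector $z'$ satisfies $\|x-z'\|_\infty\le1$ and $z'+\mathcal R\subset Z$.

By homogeneity, it suffices to prove (5.4) for $y=y_0e_0+y'$ with $y_0\ge0$ and $\|y\|_1=dH\Lambda$. Write $\max(y_0,1)=t2^l$ with $1\le t<2$ and $2^le_0\in\mathcal R$. Apply the preceding paragraph to $x=y'/t$. Then

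$$\|y-t(2^le_0+z')\|_\infty\le2=\frac{2\|y\|_1}{dH\Lambda},$$

and (5.5) gives (5.4). ■

THEOREM 5.1. *Assume* (5.1). *Let $Q_1,\dots,Q_L:\mathbb R^n\to\mathbb R^D$ be linear maps such that $(Q_1,\dots,Q_L)$ maps onto $\mathbb R^{LD}$. Suppose that*

$$\min_J\|Q_Jx\|_1\le\alpha D\quad(x\in B_p^n),\qquad B_\infty^D\subset\beta\,Q_J(B_q^n)\quad(1\le J\le L).$$

*Then $\epsilon_{N,m}(p,q)\le C\alpha\beta e^{-k/d}$.*

*Proof.* By surjectivity we can write $\mathbb R^n=U_*\oplus U_0\oplus\dots\oplus U_L$, where $\dim U_*=r-1$, and $Q_J$ is an isomorphism on $U_J$ and vanishes on the other summands. Apply Lemma 5.1 to $U_0\oplus\dots\oplus U_L$, which has dimension $m'+D$. Let $a_1^*,\dots,a_{r-1}^*$ be a basis of $U_*$, and put $a_r^*=-w-\sum_{l<r}a_l^*$.

For each $J$, Lemma 5.2 applied to $\mathcal T_J$ gives $v_i^J$, $V_l^J$ and $Z^J$. Enumerate each $V_l^J$ as a list of length $2^b$, with repetitions if necessary. By surjectivity, there are vectors $v_i\in\mathbb R^n$ and sets $V_l\subset\mathbb R^n$ with $|V_l|\le2^b$ such that

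$$Q_Jv_i=v_i^J,\qquad Q_JV_l=V_l^J\qquad\text{for all }J.$$

We use the pairs $(a_i,v_i)$ and $(a_l^*,v)$, $v\in V_l$. There are at most $LM+r2^b\le N$ of them.

For $T\in\mathcal T_J$, the $m$ vectors $a_i$, $i\in T$, and $a_1^*,\dots,a_r^*$ span $\ker Q_J$ and satisfy

$$\sum_{i\in T}c_i(T)a_i+\sum_{l=1}^ra_l^*=0.$$

Consequently $Q_J^{-1}(\mathbb Rz)$ is admissible for every $z\in Z^J$.

Given $x\in B_p^n$, choose $J$ with $\|Q_Jx\|_1\le\alpha D$. By (5.4), $\|Q_Jx-tz\|_\infty\le C\alpha e^{-k/d}$ for some $t$ and some $z\in Z^J$. Hence $Q_Jx-tz=Q_Jg$ for some $g$ with $\|g\|_q\le C\alpha\beta e^{-k/d}$. The vector $x-g$ lies in $Q_J^{-1}(\mathbb Rz)$, and Lemma 3.1 completes the proof. ■

## 6. ESTIMATES OF $\epsilon_{N,m}(p,q)$ FOR $m$ CLOSE TO $n$

THEOREM 6.1. *Let $n\ge2$, $N\ge n^3$, and $n/2\le m\le n-\log(n\log N)$. For all $1\le p,q\le\infty$,*

$$\epsilon_{N,m}(p,q)\le Cn^{1/q-1/p}\Big(\frac{n-m}n\Big)^{\gamma}\Big(\frac m{eN}\Big)^{m/(n-m)},$$

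*with $C$ an absolute constant. Unless $q=p'>2$, the reverse inequality holds with a constant $c(p,q)>0$. If $q=p'>2$, the reverse inequality holds with $c(p)\log^{-1/p}(en/(n-m))$ in place of this constant.*

*Proof.* If $q\le2$ or $p\ge2$, then $\gamma=\max(1/q,1/2)$, and the lower estimate is Theorem 2.1. Otherwise it is Theorem 2.2.

The assumptions imply $k\ge n$. So if $d>2^{-32}n$, the upper estimate follows from Theorem 4.1. We may therefore assume (5.1). Then $LD\asymp n$ and $L\asymp n/d$. Arrange the first $LD$ coordinates of $x\in B_p^n$ into blocks $x^0,\dots,x^d\in\mathbb R^L$. We apply Theorem 5.1 in two ways.

First, let $Q_Jx$ consist of the $J$th coordinates of the blocks. By Hölder's inequality, the average of $\|Q_Jx\|_1/D$ over $J$ is at most $(LD)^{-1/p}$. So we can take $\alpha=(LD)^{-1/p}$ and $\beta=D^{1/q}$, which gives

$$\alpha\beta\le Cn^{1/q-1/p}(d/n)^{1/q}. \tag{6.1}$$

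Second, let $h_1,\dots,h_L\in\{-1,1\}^L$ be the rows of a Hadamard matrix, which exists because $L$ is a power of two. Put $Q_Jx=(\langle h_J,x^j\rangle)_{j=0}^d$. These maps are jointly surjective. By orthogonality,

$$\frac1L\sum_J|\langle h_J,x^j\rangle|\le\|x^j\|_2\le L^{(1/2-1/p)_+}\|x^j\|_p.$$

Averaging over $j$ shows that we can take $\alpha=L^{(1/2-1/p)_+}D^{-1/p}$. The vector with blocks $y_jh_J/L$ is mapped to $y$ by $Q_J$, so we can take $\beta=(LD)^{1/q}/L$. Thus

$$\alpha\beta\le Cn^{1/q-1/p}(d/n)^{\min(1/2,1/p')}. \tag{6.2}$$

The smaller of (6.1) and (6.2) gives the upper estimate. ■

*Remark* 6.1. Some lower bound on $n-m$ is necessary in Theorem 6.1. If $m=n-1$ and $\rho=\sigma_m(B_2^n,\mathcal D)_2$, then $B_2^n$ is covered by at most $e^k$ slabs of width $2\rho$. By Bang's theorem [Bg], the widths of slabs covering the unit ball add up to at least $2$. So $\rho\ge e^{-k}$, whereas the right side of (1.3) is $n^{-1/2}e^{-k}$.

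*Remark* 6.2. When $n-m=o(n)$, we have not determined the order with constants independent of $n$ in three cases: $N<n^3$, $n-m<\log(n\log N)$, and $q=p'>2$. Corollary 3.1 gives the exact power of $N$ in each fixed dimension, without these restrictions.

## REFERENCES

[AT] Akçakaya, M., and Tarokh, V. (2008), A frame construction and a universal distortion bound for sparse representations, *IEEE Trans. Signal Process.* **56,** 2443–2450.

[Ba] Ball, K. (1989), Volumes of sections of cubes and related problems, *Lecture Notes in Math.* **1376,** 251–260.

[Bg] Bang, T. (1951), A solution of the "plank problem," *Proc. Amer. Math. Soc.* **2,** 990–993.

[CF] Cohen, G., and Frankl, P. (1985), Good coverings of Hamming spaces with spheres, *Discrete Math.* **56,** 125–131.

[DL] de Silva, V., and Lim, L.-H. (2008), Tensor rank and the ill-posedness of the best low-rank approximation problem, *SIAM J. Matrix Anal. Appl.* **30,** 1084–1127.

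[DT] DeVore, R. A., and Temlyakov, V. N. (1997), Nonlinear approximation in finite-dimensional spaces, *J. Complexity* **13,** 489–508.

[FPRU] Foucart, S., Pajor, A., Rauhut, H., and Ullrich, T. (2010), The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *J. Complexity* **26,** 629–640.

[FRGR] Fletcher, A. K., Rangan, S., Goyal, V. K., and Ramchandran, K. (2006), Denoising by sparse approximation: Error bounds based on rate-distortion theory, *EURASIP J. Appl. Signal Process.* **2006.**

[H] Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58,** 13–30.

[JK] Jeong, H., and Kim, Y.-H. (2009), Sparse linear representation, arXiv:0905.1990.

[KT] Kashin, B. S., and Temlyakov, V. N. (1994), On best $m$-term approximations and the entropy of sets in the space $L^1$, *Math. Notes* **56,** 1137–1157.

[MM] Mulayoff, R., and Michaeli, T. (2018), On the minimal overcompleteness allowing universal sparse representation, arXiv:1804.04897.

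[MP] Meyer, M., and Pajor, A. (1988), Sections of the unit ball of $\ell_p^n$, *J. Funct. Anal.* **80,** 109–123.

[P] Pisier, G. (1989), *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge Univ. Press, Cambridge.

[S] Schütt, C. (1984), Entropy numbers of diagonal operators between symmetric Banach spaces, *J. Approx. Theory* **40,** 121–128.

[V] Vaaler, J. D. (1979), A geometric inequality with applications to linear forms, *Pacific J. Math.* **83,** 543–553.
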